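\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\btheta}{\boldsymbol{\theta}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Multiple Maxima under the Emax Model]{Multiple Maxima of the Likelihood under the Emax Model: Number, Geometry and Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With three doses, sample means of increasing concave shape determine a unique maximum likelihood estimate (MLE) of the Emax dose-response model. We ask how many local maxima the likelihood can have with $M$ doses, and which shape of the data excludes all but one. Unless the profile likelihood is constant, there are at most $M-2$ local maxima. The bound is attained for every choice of doses, and also for every allocation, the latter with increasing concave data. All $M-2$ maxima can be global. If the means are allowed an arbitrary known covariance, the sharp bound becomes $\lfloor(3M-7)/2\rfloor$. We then show that increasing concave means give a single maximum, for every allocation to every subset of the doses, if and only if each four of them satisfy an explicit cross-ratio inequality. As a consequence, the Emax fit to a sigmoid Emax curve has at most one local optimum under every design exactly when the Hill coefficient is at least one.
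\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The three-parameter Emax curve is a standard description of a response that rises with the dose and levels off \citep{macdougall}. It is usually fitted by an iterative search, which can go wrong in two ways: there may be no maximum to find, or there may be several. \citet{aletti} analysed the first difficulty for three-point designs. They proved that the MLE exists exactly when the three sample means have an increasing concave shape, and that it is then unique and explicit. Larger designs were left open.

This paper concerns the second difficulty, which three-point designs conceal. Take equal groups at the doses $0,1,10,100$, with sample means $0,8,9,17$. These data are increasing and concave. Yet they have two MLEs, with half-effect doses near $1.24$ and $10.12$ (Example~\ref{ex:two}). So how many maxima can there be, and what should replace ``increasing and concave'' as a guarantee of uniqueness?

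The possibility of several optima is well known in nonlinear least squares \citep{demidenko} and in rational approximation \citep{braess,hokanson}. For the Michaelis--Menten model, \citet{hadeler} proved existence for monotone concave data, and \citet{toulias} showed that the estimate need not be unique. For rational approximation in the Hardy space $H^2$, \citet{baratchart} gives a criterion for uniqueness in degree one, and \citet{lagauw} count the complex critical points. We know of no sharp count of the local maxima of the Emax likelihood, nor of a necessary and sufficient shape condition for a single maximum.

We provide both. Counting the degree of the likelihood equation allows about $3M/2$ local maxima with $M$ doses, and we show that this many do occur when the means are correlated. For independent groups the true number is $M-2$. The reason is that the profile likelihood then comes from a rational function with no pole in the right half-plane. For uniqueness, we reduce any design to its four-dose subdesigns and solve the four-dose problem in closed form. The answer is an inequality $D\le4$, where $D$ is a simple function of four data points that equals $1$ when they lie on an Emax curve.

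Section~\ref{sec:model} introduces the notation and the profile likelihood. Section~\ref{sec:number} gives the sharp counts, and Section~\ref{sec:unique} the condition for uniqueness. Section~\ref{sec:concl} draws practical consequences. Two auxiliary lemmas are proved in the Appendix.

\section{Model and Notation}\label{sec:model}

Responses are independent and Gaussian, with common variance and mean
\[
\eta(x,\btheta)=\theta_0+\theta_1\frac{x}{x+\theta_2},\qquad \theta_1>0,\quad\theta_2>0 .
\]
As in the reparametrization used by \citet{aletti}, doses are measured from the lowest dose of the design. Thus $0=x_1<\dots<x_M$, with $M\ge3$. The \emph{allocation} is the vector of positive proportions $\omega_i=n_i/n$, and $y=(\bar y_1,\dots,\bar y_M)$ is the vector of sample means. Whether the variance is known or profiled out, the likelihood is a decreasing function of
\[
S(\btheta)=\sum_{i=1}^M\omega_i\,[\bar y_i-\eta(x_i,\btheta)]^2 .
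\]
A local minimizer of $S$ is called a \emph{mode}. We write $\langle u,v\rangle=\sum_i\omega_iu_iv_i$, and use $\|\cdot\|$, $\Var$ and $\Cov$ for the norm, variance and covariance with these weights. Functions of vectors are taken coordinatewise.

\subsection{The Profile Likelihood}

Write $t=\theta_2$ and $g_t=(x_i/(x_i+t))_{i=1}^M$. For fixed $t$, the minimum of $S$ over $(\theta_0,\theta_1)\in\mathbb R^2$ is $\Var(y)-\varphi(t)$, where
\[
\varphi(t)=\frac{\Cov(y,g_t)^2}{\Var(g_t)} .
\]
It is attained only at the linear regression fit, whose slope is $\Cov(y,g_t)/\Var(g_t)$. Hence the modes correspond one-to-one to the local maxima of $\varphi$ on $(0,\infty)$ at which $\Cov(y,g_t)>0$. For strictly increasing means this covariance is always positive. We call $\varphi$ the \emph{profile}. The reduction to a correlation is standard; see \citet{gutjahr} for its use in dose-response testing.

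The vector $v(t)=g_t\prod_{k\ge2}(t+x_k)$ has polynomial entries of degree at most $M-2$, and $v_i-v_j=(x_i-x_j)\prod_{k\ne i,j}(t+x_k)$. Therefore $\varphi=P^2/N$, with
\begin{align}
P(t)&=\Cov(y,v(t))=-\sum_{i}\omega_i(\bar y_i-\bar y)\prod_{k\ne i}(t+x_k),\label{eq:P}\\
N(t)&=\Var(v(t))=\sum_{i<j}\omega_i\omega_j(x_i-x_j)^2\prod_{k\ne i,j}(t+x_k)^2,\label{eq:N}
\end{align}
where $\bar y=\sum_i\omega_i\bar y_i$. Here $\deg P\le M-2$, $\deg N=2M-4$, and $N>0$ on the real line. So $\varphi$ extends continuously to $[0,\infty]$. Its end points correspond to two limit curves of \citet{aletti}: a jump at the lowest dose ($t=0$) and a straight line ($t=\infty$).

We call the means \emph{alternating} if $(\bar y_i-\bar y)(\bar y_{i+1}-\bar y)<0$ for every $i<M$. Monotone means are never alternating. Evaluating \eqref{eq:P} at $-x_i$ and $-x_{i+1}$ shows that
\begin{equation}\label{eq:alt}
\text{if the means are not alternating, then $P$ has a zero in $[-x_M,0]$.}
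\end{equation}

\begin{remark}\label{rem:flat}
The profile is constant when all the means are equal. Otherwise, a constant profile forces $P$ to have degree $M-2$ and no real zero, so that $M$ is even and the means are alternating. This exception does occur. For equal groups at the doses $0,2,3,6$ with means $0,1,0,1$, one finds $P=(5t^2+24t+36)/8$ and $N=12P^2$. Every $\theta_2>0$ then yields an MLE.
\end{remark}

\subsection{Data with Increasing Concave Shape}

The means are \emph{increasing concave} if the slopes $(\bar y_{i+1}-\bar y_i)/(x_{i+1}-x_i)$ are positive and strictly decreasing in $i$. The next lemma adapts to the Emax model the use of Chebyshev's sum inequality by \citet{hadeler}.

\begin{lemma}\label{lem:ends}
If the means are increasing concave, then $\varphi'(t)>0$ for all small $t$ and $\varphi'(t)<0$ for all large $t$. In particular, an MLE exists.
\end{lemma}

\begin{proof}
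Let $G_s$ be a smooth family of vectors with $\Cov(y,G_0)>0$. The derivative of $\Cov(y,G_s)^2/\Var(G_s)$ at $s=0$ is a positive multiple of $\langle y,q\rangle$, where $q$ is the residual of $\partial_sG_s|_{s=0}$ after regression on $1$ and $G_0$.

First take $G_s=g_s$, so that $G_0=(0,1,\dots,1)$. Then $q_1=0$, and $(q_i)_{i\ge2}$ is the centred version of $(-1/x_i)_{i\ge2}$. This sequence and $(\bar y_i)_{i\ge2}$ are strictly increasing, so $\langle y,q\rangle>0$.

Next take $G_s=x/(1+sx)$, which is proportional to $g_{1/s}$ for $s>0$. Now $q$ is a concave quadratic in $x$ orthogonal to all lines, so it has two zeros $z_1<z_2$ in $(x_1,x_M)$. Let $\ell$ be the line that meets the piecewise linear interpolant of the data at $z_1$ and $z_2$. By concavity, $(y-\ell)q\ge0$ at every dose. Equality at both $x_1$ and $x_M$ would make the interpolant linear. Hence $\langle y,q\rangle=\langle y-\ell,q\rangle>0$.
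\end{proof}

\section{The Number of Local Maxima}\label{sec:number}

\subsection{An Upper Bound}

We have
\begin{equation}\label{eq:score}
\varphi'=\frac{P\,(2P'N-PN')}{N^2},\qquad \deg(2P'N-PN')\le3M-8,
\end{equation}
because the terms of degree $3M-7$ cancel. The following property of $N$ prevents many of these roots from being positive.

\begin{proposition}\label{prop:stable}
For every design, all complex zeros of $N$ have negative real part.
\end{proposition}

\begin{proof}
We know that $N(0)>0$. Let $t\ne0$ and $\re t\ge0$. By \eqref{eq:N} and the Cauchy--Binet formula,
\[
N(t)=\det H\,\prod_{k=1}^M(t+x_k)^2,\qquad
H=\sum_{i=1}^M\frac{\omega_i}{(t+x_i)^2}\begin{pmatrix}1&x_i\\x_i&x_i^2\end{pmatrix}.
\]
The arguments of the numbers $t+x_i$ are all zero, all in $(0,\pi/2]$, or all in $[-\pi/2,0)$. So the numbers $(t+x_i)^{-2}$ lie in an open half-plane whose boundary contains the origin. If $Hc=0$ for some $c\in\mathbb C^2$, then
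\[
0=c^*Hc=\sum_i\omega_i\,|c_1+c_2x_i|^2\,(t+x_i)^{-2}.
\]
Thus $c_1+c_2x_i=0$ for all $i$, and $c=0$.
\end{proof}

\begin{theorem}\label{th:bound}
Suppose that the profile is not constant.
\begin{enumerate}
\item[(a)] The derivative $\varphi'$ has at most $2M-5$ zeros in $(0,\infty)$, counted with multiplicity. The likelihood has at most $M-2$ modes.
\item[(b)] If the means are not alternating, then $\varphi$ has at most $M-2$ local maxima on $[0,\infty]$, end points included.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Proposition~\ref{prop:stable}, Lemma~\ref{lem:rational} applies to $\varphi=P^2/N$ with $d=2M-4$. This gives the bound $2M-5$. Any two local maxima are separated by a local minimum, so $k$ modes require $2k-1\le2M-5$.

(b) Suppose that there are $M-1$ local maxima on $[0,\infty]$. They give $M-2$ interior minima and at least $M-3$ interior maxima. By (a), there are exactly $2M-5$ stationary points in $(0,\infty)$, and both end points are local maxima. The polynomial $T$ of Lemma~\ref{lem:rational}, defined by
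\[
\varphi(t)-\varphi(-t)=\frac{t\,T(t^2)}{N(t)N(-t)},
\]
then has $2M-5$ negative zeros and no others. Since $T(0)=2\varphi'(0)N(0)^2$ and $0$ is a local maximum, $T$ is negative on $[0,\infty)$. Hence $\varphi(-t)>\varphi(t)\ge0$ for all $t>0$, so $P$ has no negative zero. Also $P(0)\ne0$, because $\varphi'(0)\neq0$. This contradicts \eqref{eq:alt}.
\end{proof}

\begin{remark}
The proof of (a) covers two related models, again barring a constant profile. Suppose that several groups share $\theta_2$, and that group $j$ has its own $\theta_0,\theta_1$ and $M_j\ge3$ doses starting at $0$. The profile is a positive combination of the separate profiles, with denominator $\prod_jN_j$. So there are at most $\sum_j(M_j-2)$ modes. In the Michaelis--Menten model ($\theta_0=0$) with $M\ge2$ positive doses, the denominator is $\sum_i\omega_ix_i^2\prod_{k\ne i}(t+x_k)^2$. The same half-plane argument shows that it has no zero with $\re t\ge0$, so there are at most $M-1$ modes.
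\end{remark}

\subsection{Designs that Attain the Bound}

The bound cannot be lowered by a choice of allocation, by a choice of doses, or by asking for increasing concave data.

\begin{theorem}\label{th:sharp}
Let $M\ge3$.
\begin{enumerate}
\item[(a)] Fix any allocation and any strictly increasing means. Take $x_1=0$ and $x_i=L^i$ for $i\ge2$. For all large $L$, the data are increasing concave and there are exactly $M-2$ modes.
\item[(b)] There are a design and increasing concave means with exactly $M-2$ MLEs.
\item[(c)] Fix any doses, any distinct positive $t_1,\dots,t_{M-2}$, and any $\delta>0$. For some allocation and some means there are exactly $M-2$ modes, and their values of $\theta_2$ are within $\delta$ of $t_1,\dots,t_{M-2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Successive gaps between doses grow by a factor of at least $L-1$, which gives concavity for large $L$. Let $H_j$ be the indicator vector of $\{i:i>j\}$. For $2\le j\le M-1$,
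\[
g_{\tau L^j}\longrightarrow\frac{H_{j-1}+\tau H_j}{1+\tau}\qquad(L\to\infty),
\]
uniformly for $\tau$ in compact subsets of $(0,\infty)$. The regression of $y$ on $1,H_{j-1},H_j$ fits the averages of $y$ over $\{i<j\}$, $\{j\}$ and $\{i>j\}$. These averages increase strictly, so the coefficients of $H_{j-1}$ and $H_j$ are positive. The limit of $\varphi(\tau L^j)$ therefore has a unique maximizer $\tau_j\in(0,\infty)$. Its maximum value $\varphi_j(y)$ is the variance of the regression fit.

Choose $K$ with all $\tau_j\in(1/K,K)$. For large $L$ the intervals $[L^j/K,KL^j]$ are disjoint, and on each of them the maximum $\varphi_j^L(y)$ of $\varphi$ is attained in the interior. This gives $M-2$ modes, and Theorem~\ref{th:bound} excludes others.

(b) Use the doses of (a), with $\omega_1+\dots+\omega_j=4^j/(1+4^j)$ for $j<M$. Let $e_j$ be $H_j$ centred and scaled to unit variance. Then $\Cov(e_j,e_k)=2^{-|j-k|}$. The numbers $b_j=\Cov(y,e_j)$, $1\le j<M$, are linear coordinates for centred $y$, and
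\[
\varphi_j(y)=\tfrac43\,(b_{j-1}^2-b_{j-1}b_j+b_j^2).
\]
The vector $y^*=e_1+e_{M-1}+\sum_{j=1}^{M-1}e_j$ is strictly increasing and has all $b_j=3$, hence all $\varphi_j=12$. Keep $b_1=3$. At $y^*$ we have $d\varphi_j=4(db_{j-1}+db_j)$, so the map $(b_2,\dots,b_{M-1})\mapsto(\varphi_2,\dots,\varphi_{M-1})$ has an invertible Jacobian.

On a small closed ball around this point, the argument of (a) holds uniformly, and the continuous maps $(\varphi_j^L)_j$ converge uniformly to $(\varphi_j)_j$. By invariance of the Brouwer degree, for large $L$ there is a $y$ in the ball with $\varphi^L_j(y)=12$ for all $j$. Its $M-2$ modes have equal likelihood. They are the only modes, and an MLE exists by Lemma~\ref{lem:ends}. So all of them are MLEs.

(c) Set $\bar y_1=0$ and $\bar y_M=1$. Give weight $1$ to these two doses and weight $\epsilon w_j$ to $x_j$ for $1<j<M$; normalizing the weights does not affect the modes. The Emax curve with $\theta_2=t$ through the two outer points takes the values
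\[
h_j(t)=\frac{x_j}{x_M}+\frac{\beta_j}{t+x_j},\qquad\beta_j=\frac{x_j(x_M-x_j)}{x_M}>0 .
\]
It has $S=O(\epsilon)$, so the best fit for given $t$ is within $O(\sqrt\epsilon)$ of it. In particular, that fit has $\theta_1>0$, and
\[
\epsilon^{-1}\min_{\theta_0,\theta_1}S\longrightarrow R(t)=\sum_{1<j<M}w_j\,[\bar y_j-h_j(t)]^2
\]
locally uniformly in $t>0$. Now expand in partial fractions:
\[
F(t)=\frac{\prod_{k=1}^{M-2}(t-t_k)^2}{\prod_{1<j<M}(t+x_j)^2}
=1+\sum_{1<j<M}\Big[\frac{C_j}{(t+x_j)^2}+\frac{E_j}{t+x_j}\Big].
\]
Every $C_j$ is positive. With $w_j=C_j/\beta_j^2$ and $\bar y_j=x_j/x_M-\beta_jE_j/(2C_j)$, the difference $R-F$ is constant. So $R$ has a strict local minimum at each $t_k$. These minima persist for small $\epsilon$, and after the weights are replaced by nearby rational ones. Theorem~\ref{th:bound} excludes further modes.
\end{proof}

\subsection{Correlated Means}

Dose-response curves are also fitted to correlated estimates by generalized least squares \citep{pinheiro}. Then $S$ is replaced by $(y-\eta)^T\Sigma^{-1}(y-\eta)$, with $\Sigma$ known and positive definite. Proposition~\ref{prop:stable} can fail in this setting, and more modes appear as soon as $M\ge5$.

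\begin{theorem}\label{th:gls}
Fix any $M\ge3$ doses. The largest number of modes, over all $\Sigma$ and all $y$ with non-constant profile, is $\lfloor(3M-7)/2\rfloor$.
\end{theorem}

\begin{proof}
Put $m=M-2$. Minimizing over $\theta_0$ leaves a quadratic form in the differences from the first coordinate. Its matrix $W$ is the inverse covariance of $\tilde y=(\bar y_i-\bar y_1)_{i\ge2}$, and can be any positive definite matrix. With $\tilde v=(v_2,\dots,v_M)^T$, the profile is $P^2/N$, where now $P=\tilde y^TW\tilde v$ and $N=\tilde v^TW\tilde v$. The modes are the local maxima of $f=P/\sqrt N$ with $f>0$. As in \eqref{eq:score}, $f'$ has at most $3m-2$ zeros. So there are at most $\lfloor(3m-1)/2\rfloor$ modes, which is the stated number.

Evaluation at $-x_2,\dots,-x_M$ shows that $v_2,\dots,v_M$ form a basis of the polynomials of degree at most $m$. Hence $N$ can be any positive definite quadratic form in $1,t,\dots,t^m$, and $P$ can then be any polynomial of degree at most $m$. Take $0<z_1<\dots<z_m<1$, put $k=\lfloor m/2\rfloor$, and let
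\[
N=\prod_{j=1}^m(t-z_j)^2+\epsilon\sum_{j=0}^mt^{2j},\qquad
P=(k+2-t)^{m-2k}\prod_{j=1}^k(t-1-j)^2 .
\]
As $\epsilon\to0$, each $f(z_j)$ tends to $+\infty$, while $f$ stays bounded at every other fixed point. For small $\epsilon$ this gives $m$ modes in $(0,1)$. Moreover, $P$ has $\lceil m/2\rceil$ distinct zeros in $[2,\infty)$ and is positive between consecutive ones. This gives $\lceil m/2\rceil-1$ further modes, for a total of $\lfloor(3m-1)/2\rfloor$.
\end{proof}

\section{A Geometric Condition for Uniqueness}\label{sec:unique}

We return to independent groups and assume that the means are strictly increasing. For a set $I$ of four indices $i<j<k<l$, define
\[
\kappa_I=\frac{(x_j-x_i)(x_l-x_k)}{(x_k-x_j)(x_l-x_i)},\qquad
A_I=\frac{\bar y_j-\bar y_i}{\bar y_k-\bar y_j},\qquad
B_I=\frac{\bar y_l-\bar y_k}{\bar y_k-\bar y_j},
\]
and
\begin{equation}\label{eq:D}
D_I=\frac{(A_I-\kappa_I)(B_I-\kappa_I)}{\kappa_I(\kappa_I+1)} .
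\end{equation}
The number $\kappa_I$ is a cross-ratio of the doses. The same cross-ratio of the means is $\kappa^y_I=A_IB_I/(A_I+B_I+1)$, and
\begin{equation}\label{eq:D1}
D_I=1+\frac{(A_I+B_I+1)(\kappa_I^y-\kappa_I)}{\kappa_I(\kappa_I+1)} .
\end{equation}
Emax curves are fractional linear maps, so they preserve cross-ratios. Thus $D_I=1$ for points on an Emax curve.

\begin{theorem}\label{th:unique}
Let the means be strictly increasing.
\begin{enumerate}
\item[(a)] Suppose that $D_I\le4$ for every $I$. Then, for every allocation, $\varphi$ has at most one stationary point in $(0,\infty)$. If there is one, it gives the only mode, which is the MLE.
\item[(b)] Suppose that the means are increasing concave and that $D_I>4$ for some $I$. Then some allocation to the four doses in $I$ gives two modes. If $I$ contains the lowest dose, some allocation to all $M$ doses gives at least two modes.
\end{enumerate}
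Consequently, increasing concave means give exactly one mode, for every allocation to every subset of at least three doses, if and only if $\max_ID_I\le4$.
\end{theorem}

For $M=3$ the condition is void, and we recover the uniqueness proved by \citet{aletti}.

\begin{example}\label{ex:two}
For the doses $0,1,10,100$ and the means $0,8,9,17$, we have $\kappa=1/10$, $A=B=8$ and $D\approx567$. With equal groups,
\begin{align*}
8P&=1709t^2+19600t+17000,\\
16N&=28083t^4+468840t^3+4262400t^2+4440000t+3000000,
\end{align*}
and $2P'N-PN'$ is a negative multiple of
\[
(89t^2-20t-1000)(1039t^2-11800t+13000).
\]
So $\varphi$ has maxima at $t\approx1.236$ and $t\approx10.121$, with a minimum at $t\approx3.466$. The map $x\mapsto(100-x)/(1+8.9x)$ reverses the doses, and $y\mapsto17-y$ reverses the means. Hence $\varphi$ is invariant under $t\mapsto(t+100)/(8.9t-1)$. This map exchanges the two maxima, so both are global.
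\end{example}

\subsection{Curvature at a Stationary Point}

To prove (a), we show that every stationary point is a strict local maximum. This is a familiar route to uniqueness in rational approximation; see \citet{baratchart} and the references there. Throughout, $q$ ranges over the monic quadratic polynomials.

\begin{lemma}\label{lem:curv}
Let $\eta$ be the vector of fitted values for $\theta_2=t$, and let $r=y-\eta$. Then $\varphi'(t)=0$ if and only if $\langle r,\eta^2\rangle=0$. In that case $\varphi''(t)$ has the sign of
\begin{equation}\label{eq:curv}
2\langle r,\eta^3\rangle-\min_q\|q(\eta)\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $\eta=c_0-c_1/(x+t)$, where $c_1>0$. For small $\gamma$, the vector
\[
h_\gamma=\frac{\eta}{1-\gamma\eta}=\eta+\gamma\eta^2+\gamma^2\eta^3+O(\gamma^3)
\]
comes from an Emax curve with $\theta_2=t(\gamma)=t+\gamma c_1/(1-\gamma c_0)$, and $t'(0)>0$. Let $\Pi_\gamma$ be the orthogonal projection onto the span of $1$ and $h_\gamma$. Then
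\[
\Var(y)-\varphi(t(\gamma))=\|y-h_\gamma\|^2-\|\Pi_\gamma(y-h_\gamma)\|^2 .
\]
The first term on the right is
\[
\|r\|^2-2\gamma\langle r,\eta^2\rangle+\gamma^2\big(\|\eta^2\|^2-2\langle r,\eta^3\rangle\big)+O(\gamma^3).
\]
The second is $O(\gamma^2)$, because $r$ is orthogonal to $1$ and $\eta$. This proves the first claim. If also $\langle r,\eta^2\rangle=0$, then $\Pi_\gamma r=O(\gamma^2)$, and the second term is $\gamma^2\|\Pi_0\eta^2\|^2+O(\gamma^3)$. Finally, $\|\eta^2\|^2-\|\Pi_0\eta^2\|^2=\min_q\|q(\eta)\|^2$.
\end{proof}

\subsection{Four Doses}

Fix $I$, relabel its elements $1,\dots,4$, and drop the subscript $I$. Let $\eta_1<\dots<\eta_4$ be the values of an Emax curve at these doses, and put $r_i=\bar y_i-\eta_i$. The coefficients of the third divided difference,
\[
\alpha_i=\prod_{j\ne i}(\eta_i-\eta_j)^{-1},
\]
have signs $(-,+,-,+)$ and satisfy
\begin{equation}\label{eq:dd}
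\sum_i\alpha_i\eta_i^k=0\quad(k=0,1,2),\qquad\sum_i\alpha_i\eta_i^3=1 .
\end{equation}
The ratios $a=(\eta_2-\eta_1)/(\eta_3-\eta_2)$ and $b=(\eta_4-\eta_3)/(\eta_3-\eta_2)$ depend on the curve only through $\theta_2$. Invariance of the cross-ratio gives $\kappa=ab/(a+b+1)$, and so
\begin{equation}\label{eq:hyp}
a-\kappa=\frac{a(a+1)}{a+b+1},\qquad b-\kappa=\frac{b(b+1)}{a+b+1},\qquad(a-\kappa)(b-\kappa)=\kappa(\kappa+1).
\end{equation}
When $A>a$ and $B>b$, define
\[
\lambda=\frac{a-\kappa}{A-\kappa},\qquad\nu=\frac{b-\kappa}{B-\kappa},\qquad
\Gamma=\frac{\lambda}{1-\lambda}+\frac{\nu}{1-\nu}.
\]
Then $\lambda,\nu\in(0,1)$ and $\lambda\nu=1/D$.

\begin{lemma}\label{lem:four}
If $r$ has the strict signs $(-,+,-,+)$, then $A>a$, $B>b$, and
\begin{equation}\label{eq:four}
\min_q\sum_{i=1}^4\frac{\alpha_i}{r_i}\,q(\eta_i)^2>\Gamma .
\end{equation}
Conversely, let $\theta_2$ be such that $A>a$ and $B>b$. Then there are Emax curves with this $\theta_2$ and these residual signs for which the left side of \eqref{eq:four} is arbitrarily close to $\Gamma$.
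\end{lemma}

\begin{proof}
The signs give $\bar y_2-\bar y_1>\eta_2-\eta_1$, $\bar y_3-\bar y_2<\eta_3-\eta_2$ and $\bar y_4-\bar y_3>\eta_4-\eta_3$. Hence $A>a$ and $B>b$.

Put $m_i=\alpha_ir_i>0$ and $V=\min_c\sum_im_i(\eta_i-c)^2$. By \eqref{eq:dd} and polynomial interpolation, the vectors $z_i=\alpha_iq(\eta_i)$ are exactly those with $\sum_iz_i=0$ and $\sum_iz_i\eta_i=1$. The left side of \eqref{eq:four} is thus the minimum of $\sum_iz_i^2/m_i$ under these two constraints. By the Cauchy--Schwarz inequality it equals $1/V$, attained at $z_i=m_i(\eta_i-c)/V$ with $c$ the minimizer defining $V$. Also, by \eqref{eq:dd},
\begin{equation}\label{eq:V}
V+1=\min_c\sum_i\alpha_i\bar y_i(\eta_i-c)^2 .
\end{equation}

Replace $\bar y_i$ by $\tilde y_i=\eta_2+\rho(\bar y_i-\bar y_2)$, where $\rho=(\eta_3-\eta_2)/(\bar y_3-\bar y_2)>1$. Denote the new quantities by tildes. By \eqref{eq:dd} and \eqref{eq:V}, $\tilde V+1=\rho(V+1)$, so $\tilde V>V$. We have $\tilde m_2=\tilde m_3=0$. Since $\tilde V$ is unchanged by a common rescaling of $\tilde y$ and $\eta$, we may compute it with $\eta_3-\eta_2=1$. Then \eqref{eq:hyp} gives
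\[
(\eta_4-\eta_1)^2\,\tilde m_1=(a+b+1)^2\,\frac{A-a}{a(a+1)(a+b+1)}=\frac{A-a}{a-\kappa}=\frac{1-\lambda}{\lambda}.
\]
Likewise $(\eta_4-\eta_1)^2\tilde m_4=(1-\nu)/\nu$. Therefore
\[
\frac1V>\frac1{\tilde V}=\frac{1/\tilde m_1+1/\tilde m_4}{(\eta_4-\eta_1)^2}=\Gamma .
\]

For the converse, take the curve with the given $\theta_2$ through the two middle data points. It has $r_1<0$, $r_2=r_3=0$ and $r_4>0$, and the computation above gives $V=1/\Gamma$. Stretch it vertically about the level $(\bar y_2+\bar y_3)/2$ by a factor slightly larger than one. This produces the required signs, and $V$ varies continuously.
\end{proof}

\subsection{From Four Doses to Any Design}

\begin{proof}[Proof of Theorem~\ref{th:unique}]
(a) Let $t$ be a stationary point, with fitted values $\eta$ and residuals $r$. We show that \eqref{eq:curv} is negative. This is clear if $r=0$, since the $\eta_i$ are at least three distinct numbers.

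Otherwise, by Lemma~\ref{lem:curv}, the vector $(\omega_ir_i)_i$ annihilates $1$, $\eta$ and $\eta^2$. Let $\alpha^I$ be the divided-difference coefficients of $(\eta_i)_{i\in I}$, extended by zero. Lemma~\ref{lem:circuits} gives a nonempty family of sets $I$ and numbers $\mu_I\neq0$ such that
\[
\omega_ir_i=\sum_I\mu_I\alpha_i^I,\qquad\mu_I\alpha_i^Ir_i>0\quad(i\in I).
\]
Then $\langle r,\eta^3\rangle=\sum_I\mu_I$ by \eqref{eq:dd}. Dropping the indices with $r_i=0$, we obtain for every $q$
\begin{equation}\label{eq:split}
\|q(\eta)\|^2-2\langle r,\eta^3\rangle\ge\sum_I\Big[\sum_{i\in I}\frac{\mu_I\alpha_i^I}{r_i}\,q(\eta_i)^2-2\mu_I\Big].
\end{equation}
A bracket with $\mu_I<0$ is positive. If $\mu_I>0$, the residuals on $I$ have signs $(-,+,-,+)$, and by Lemma~\ref{lem:four} the bracket exceeds $\mu_I(\Gamma-2)$. Since $D_I\le4$, we have $\lambda+\nu\ge2\sqrt{\lambda\nu}\ge1$. Hence
\[
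\Gamma+2=\frac1{1-\lambda}+\frac1{1-\nu}\ge\frac4{2-\lambda-\nu}\ge4 .
\]
So every bracket in \eqref{eq:split} is positive, and $\varphi''(t)<0$.

Two stationary points would now be strict local maxima with a local minimum between them, which is impossible. If there is one, $\varphi$ increases before it and decreases after it.

(b) Consider the four doses in $I$, relabelled and measured from the lowest of them. Let $a_0=x_2/(x_3-x_2)$ and $b_0=(x_4-x_3)/(x_3-x_2)$ be the increment ratios of a straight line. Concavity gives $A>a_0>\kappa$ and $B<b_0$. Since $D>0$, also $B>\kappa$. For the Emax curve with $\theta_2=t$,
\[
b=b_0\,\frac{x_2+t}{x_4+t},
\]
which increases from $\kappa$ to $b_0$ as $t$ runs through $(0,\infty)$. We can therefore choose $t$ with $b-\kappa=(B-\kappa)/\sqrt D$. By \eqref{eq:hyp}, $a-\kappa=(A-\kappa)/\sqrt D$. Thus $\lambda=\nu=1/\sqrt D<1/2$, and $\Gamma<2$.

By Lemma~\ref{lem:four}, there is a curve with $\theta_2=t$ and residual signs $(-,+,-,+)$ for which the left side of \eqref{eq:four} is below $2$. Take weights proportional to $\alpha_i/r_i>0$. By \eqref{eq:dd}, $r$ is orthogonal to $1$, $\eta$ and $\eta^2$, so this curve is the fit at $t$ and $\varphi'(t)=0$. Moreover \eqref{eq:curv} is positive, so $\varphi''(t)>0$.

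Hence $\varphi'(t')<0<\varphi'(t'')$ for some $0<t'<t<t''$. These inequalities persist for nearby rational weights. If $I$ contains the lowest dose, the range of $\theta_2$ is that of the full design, and they also persist when small weights are added at the other doses. In both cases Lemma~\ref{lem:ends} gives one mode in $(0,t')$ and another in $(t'',\infty)$.

The final assertion follows from (a), (b) and Lemma~\ref{lem:ends}, since concavity and the inequalities $D_I\le4$ pass to subsets of the doses.
\end{proof}

\begin{remark}
The proof also gives the exact condition when all $M$ doses must be used. For increasing concave means, some such allocation gives more than one mode if and only if there are a set $I$ and a value $\theta_2>0$ with $A>a$, $B>b$ and $\Gamma<2$. Indeed, part (a) used only that $\Gamma\ge2$ at the stationary value of $\theta_2$, and part (b) used only one value with $\Gamma<2$.
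\end{remark}

\subsection{Fitting a Misspecified Curve}

If the true mean curve $f$ is not of Emax form, the large-sample fitting criterion is $S$ with $\bar y_i=f(x_i)$. The uniqueness of its local minimum has a sharp threshold within the sigmoid Emax family.

\begin{corollary}\label{cor:hill}
Let $f(x)=e_0+e_1x^h/(x^h+c)$, with $e_1,c,h>0$, on a dose range starting at $0$. If $h\ge1$, the means $f(x_i)$ give at most one mode under every design. If $h<1$, they give two modes under some four-dose design.
\end{corollary}

\begin{proof}
The cross-ratios of the means are those of the numbers $F(x_i)$, where $F(x)=x^h$. Direct integration gives
\[
\log(1+\kappa_I^y)=\int_{x_i}^{x_j}\!\!\int_{x_k}^{x_l}\frac{F'(u)F'(w)}{[F(w)-F(u)]^2}\,dw\,du .
\]
With $\delta=\frac12\log(w/u)$, the integrand is $h^2/[4uw\sinh^2(h\delta)]$, which decreases in $h$. For $h=1$ the integral is $\log(1+\kappa_I)$. So $h\ge1$ implies $\kappa_I^y\le\kappa_I$, and $D_I\le1$ by \eqref{eq:D1}. Theorem~\ref{th:unique}(a) applies.

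If $h<1$, then $f$ is increasing and strictly concave. Take the doses $0,\epsilon,2\epsilon,L\epsilon$ with $L>2$, so that $\kappa=(L-2)/L<1$. As $\epsilon\to0$,
\[
A\to\frac1{2^h-1}>1,\qquad B\to\frac{L^h-2^h}{2^h-1}.
\]
Hence $D>4$ if $L$ is large and then $\epsilon$ is small. Theorem~\ref{th:unique}(b) applies.
\end{proof}

\begin{remark}
The inequality $\kappa_I^y\le\kappa_I$ is the classical cross-ratio property of increasing maps with nonpositive Schwarzian derivative \citep[Chapter~IV]{demelo}. The first conclusion of Corollary~\ref{cor:hill} therefore holds for all such curves, including the logistic curve and $1-e^{-cx}$.
\end{remark}

\section{Practical Guidelines and Conclusions}\label{sec:concl}

With more than three doses, increasing concave data still have an MLE, but convergence of a search no longer shows that it has been found. The results above suggest the following steps.
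\begin{itemize}
\item If the means are increasing concave, compute the numbers $D_I$ in \eqref{eq:D}. If none exceeds $4$, the likelihood has a single stationary point, which is the MLE, whatever the group sizes. Under a true Emax curve and fixed doses, every $D_I$ tends to $1$ as the groups grow, so this check succeeds with probability tending to one.
\item Otherwise, find the positive roots of $2P'N-PN'$ at which $P>0$, and compare the values of $\varphi$ there and at the end points. Unless the profile is constant, there are at most $2M-5$ such roots. A search that has found $M-2$ modes has found them all.
\item Take particular care with doses spread over several orders of magnitude. With wide enough spacing, any given increasing means produce one mode for each interior dose (Theorem~\ref{th:sharp}).
\item Do not rely on the bound $M-2$ for a generalized least squares fit to correlated estimates. The correct bound there is $\lfloor(3M-7)/2\rfloor$.
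\end{itemize}
Our arguments rest on the profile being a rational function of one parameter. They do not cover binary responses or an estimated Hill coefficient.

\appendix
\section{Auxiliary Results}

We use Laguerre's rule of signs \citep[Part~V, Chapter~1]{polya} in the following form. Let $h$ be bounded, continuous and not identically zero on $(0,\infty)$, with at most $k$ changes of sign. Then $\int_0^\infty e^{-ps}h(s)\,ds$ has at most $k$ zeros in $p>0$, counted with multiplicity. The next lemma combines this rule with the classical Kramers--Kronig representation.

\begin{lemma}\label{lem:rational}
Let $N$ be a real polynomial of degree $d\ge1$ whose zeros all have negative real part. Let $\varphi=U/N$ be non-constant, where $U$ is a real polynomial of degree at most $d$. Then
\[
\varphi(z)-\varphi(-z)=\frac{z\,T(z^2)}{N(z)N(-z)}
\]
for a nonzero real polynomial $T$ of degree at most $d-1$. The number of zeros of $\varphi'$ in $(0,\infty)$, counted with multiplicity, is at most the number of distinct negative zeros of $T$.
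\end{lemma}

\begin{proof}
The polynomial $U(z)N(-z)-U(-z)N(z)$ is odd and has degree at most $2d-1$. This defines $T$. The function $\psi=\varphi-\varphi(\infty)$ is holomorphic on the closed right half-plane and is $O(1/|z|)$ at infinity. For $t>0$, Cauchy's formula gives
\[
\psi(t)=\frac1{2\pi}\int_{-\infty}^\infty\frac{\psi(\mathrm iu)}{t-\mathrm iu}\,du,\qquad
0=\frac1{2\pi}\int_{-\infty}^\infty\frac{\psi(\mathrm iu)}{t+\mathrm iu}\,du .
\]
Subtracting, and using $\psi(-\mathrm iu)=\overline{\psi(\mathrm iu)}$, we get
\[
\psi(t)=-\frac2\pi\int_0^\infty\frac{u\,\im\varphi(\mathrm iu)}{t^2+u^2}\,du .
\]
Now differentiate and substitute $s=u^2$:
\[
\varphi'(t)=\frac{2t}\pi\int_0^\infty\frac{h(s)}{(t^2+s)^2}\,ds,\qquad
h(s)=\im\varphi(\mathrm i\sqrt s)=\frac{\sqrt s\;T(-s)}{2\,|N(\mathrm i\sqrt s)|^2}.
\]
Since $\varphi$ is not constant, $T\not\equiv0$. If $T$ has $k$ distinct negative zeros, the bounded function $h$ changes sign at most $k$ times. By Laguerre's rule, its Laplace transform $\hat h$ has at most $k$ positive zeros. The function $p\,\hat h(p)$ is bounded, and Fubini's theorem gives
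\[
\varphi'(t)=\frac{2t}\pi\int_0^\infty e^{-pt^2}\,p\,\hat h(p)\,dp .
\]
A second application of the rule, in the variable $t^2$, completes the proof.
\end{proof}

The last lemma is a special case of the decomposition of a vector into elementary vectors with matching signs \citep{rockafellar}.

\begin{lemma}\label{lem:circuits}
Let $\eta_1<\dots<\eta_M$, and let $c\ne0$ satisfy $\sum_ic_i\eta_i^k=0$ for $k=0,1,2$. For a set $I$ of four indices, let $\alpha_i^I=\prod_{j\in I\setminus\{i\}}(\eta_i-\eta_j)^{-1}$ for $i\in I$, and $\alpha^I_i=0$ otherwise. Then $c=\sum_I\mu_I\alpha^I$, summed over a family of sets $I$ with $\mu_I\alpha_i^Ic_i>0$ for all $i\in I$.
\end{lemma}

\begin{proof}
The nonzero entries of $c$ change sign at least three times. Otherwise, some polynomial of degree at most two would have the same strict signs at the corresponding $\eta_i$, and $c$ could not annihilate it. Choose four indices $I$ at which the signs alternate. Subtract from $c$ the multiple of $\alpha^I$ that has those signs and is as large as possible without reversing the sign of any entry. By \eqref{eq:dd}, the remainder satisfies the same three equations, and its support is smaller. The result follows by induction on the size of the support.
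\end{proof}

\end{document}
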